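Claude

*Autonomous unpublished manuscript*

LETTER

# Exact Statistical Query Exponents for Binary Regression with Every Monotone Lipschitz Link

A loss function for boosting determines a link between predictors and conditional probabilities, and models of mislabeling produce links whose log likelihood is not concave. We ask how accurately such a model can be estimated efficiently when the input distribution is arbitrary and the coefficients may be exponentially large. To every known, nonconstant, monotone Lipschitz link $\psi$ we assign an explicit number $\theta(\psi)\in[0,1/2]$. We prove that $1-\theta(\psi)$ is the optimal exponent of the squared Hellinger risk among polynomial-time statistical query algorithms, when factors polynomial in the number of hypotheses are allowed. Every smaller exponent is also attained from an ordinary sample by a polynomial-time estimator in real arithmetic. Given a bound on the fraction of outliers, its risk bound grows only linearly in that bound. All exponents in $[1/2,1]$ occur: mislabels whose probability decays like $(\log t)^{-p}$ in the margin $t$ give the exponent $(p+1)/(p+2)$.

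## 1 Introduction

Kanamori, Takenouchi, Eguchi, and Murata (2007) treated boosting as a way of estimating conditional probabilities. They associated with each convex loss a model $E[y|x]=\psi(H(x))$, and they constructed a robust convex loss for every smooth odd link with positive derivative. Contamination models for mislabels (Copas, 1988; Takenouchi & Eguchi, 2004) can thus be fitted by convex optimization. Their theory concerns infinite samples. It leaves open how accurate a tractable estimator can be, and how the answer depends on the model of mislabeling.

If computation is ignored, the link hardly matters. For $d$ hypotheses, $n$ samples, and any monotone link with values in $(-1,1)$, the estimator of Baraud and Chen (2020) has squared Hellinger risk $O(d\log n/n)$ under every input distribution. It is not known to be computable in polynomial time.

Less is known about efficient algorithms. GLM-tron (Kakade, Kalai, Kanade, & Shamir, 2011) handles monotone Lipschitz links, but its squared error bound decays like $n^{-1/2}$ and grows polynomially with the coefficients. For the step link with a constant mislabel probability, polynomial-time algorithms go back to Bylander (1994), Blum, Frieze, Kannan, and Vempala (1998), and Cohen (1997). For that link, Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis (2023a, 2023b) proved that efficient statistical query algorithms cannot improve on the exponent $1/2$. Damian, Pillaud-Vivien, Lee, and Bruna (2024) classified links in a different sense, by the power of the dimension needed under gaussian inputs. We know of no earlier result that determines the exponent of $n$ link by link.

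In this letter, we determine that exponent for every monotone Lipschitz link, in the statistical query model and with coefficients up to $2^n$. It is governed by how flat the link can be on an interval, compared with its increase on a slightly larger interval. Table 1 lists some consequences.

Table 1: Optimal Exponents Given by Theorem 1.

| Link | Exponent |
|---|---|
| Logistic, probit, eta-boost, Student's $t$, Cauchy | $1$ |
| Logistic, with mislabel probability of order $t^{-p}$ at margin $t$, $p>0$ | $1$ |
| Logistic, with mislabel probability of order $(\log t)^{-p}$, $p>0$ | $(p+1)/(p+2)$ |
| Logistic, with constant mislabel probability | $1/2$ |

Several tools come from work on noisy halfspaces. These are the ellipsoid method (Cohen, 1997), leaky losses and the deferral of uncertain inputs (Diakonikolas, Gouleakis, & Tzamos, 2019), and inverse-margin weights (Chen, Koehler, Moitra, & Yau, 2020; Chandrasekaran, Kontonis, Stavropoulos, & Tian, 2025; Diakonikolas & Zarifis, 2025). For halfspaces, sample sizes independent of the bit length are due to Diakonikolas, Kane, and Tzamos (2021). Our lower bound develops the biased halfspace construction of Diakonikolas et al. (2023a). The new step is to replace the margin by the radius on which the link is flat, and to show that this radius controls both the algorithm and the lower bound.

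Section 2 fixes the problem, and section 3 states the main theorem. Section 4 gives the estimator, and section 5 the lower bound. In section 6, we compute the exponents of contamination models. Section 7 concludes. The longer proofs are in the appendices.

## 2 Models and Algorithms

Let $h_1,\ldots,h_d$ be hypotheses with values in $[-1,1]$. We identify an input $x$ with the vector $(h_1(x),\ldots,h_d(x))$ and write $H_\alpha(x)=\langle\alpha,x\rangle$. The data $(x,y)$ have labels $y=\pm1$, an arbitrary input distribution $\mu$, and regression function $f(x)=E[y|x]$. Throughout, $n\ge d\ge2$ and $B\ge1$, and $\|\cdot\|$ is the Euclidean norm. We use two conditions:

A1: The link $\psi:\mathbb R\to[-1,1]$ is known, nondecreasing, nonconstant, and Lipschitz with constant $\Lambda\ge1$.

A2: There is $\alpha^*$ with $\|\alpha^*\|_1\le B$ and $E|f(x)-\psi(H_{\alpha^*}(x))|\le2\varepsilon$.

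The model is exact when $\varepsilon=0$. Condition A2 also holds when the model is mixed with a fraction $\varepsilon$ of arbitrary outliers, in which case $\mu$ is the input distribution of the mixture.

**Definition 1 (Risk).** *Let $D(a,b)$ be the squared Hellinger distance between the distributions on $\{1,-1\}$ with means $a$ and $b$. The risk of an estimate $\hat f$ is*

$$R(\hat f)=\int D\big(\psi(H_{\alpha^*}(x)),\hat f(x)\big)\,\mu(dx).$$

The square root of the risk is a distance. Up to absolute constants,

$$D(a,b)\asymp\frac{(a-b)^2}{2-|a+b|}\asymp\frac{(a-b)^2}{1-a^2+|a-b|}. \tag{2.1}$$

The first relation follows from $(\sqrt p-\sqrt q)^2\asymp(p-q)^2/(p+q)$. The second follows from $\max\{1-|a|,|a-b|\}\le2-|a+b|\le2(1-|a|)+|a-b|$. We read $0/0$ as $0$.

**Definition 2 (Statistical Query Algorithm).** *A statistical query algorithm with sample parameter $n$ adaptively chooses functions $\phi(x,y)$ with values in $[-1,1]$. For each, it receives an arbitrary number within $\max\{1/n,\sqrt{\mathrm{Var}(\phi)/n}\}$ of $E\phi$.*

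This is the variance form, used by Diakonikolas et al. (2023b), of the oracle of Feldman, Grigorescu, Reyzin, Vempala, and Xiao (2017). Algorithms may be randomized. Time is counted in real arithmetic with square roots. Evaluating $\psi$, or finding a solution of $\psi(t)=c$ or learning that there is none, takes one step.

**Definition 3 (Attainable Exponent).** *An algorithm attains the exponent $r$ for $\psi$ if there is a constant $C$ such that, for all $n\ge d\ge2$, it runs in time $n^C$ and satisfies*

$$E\,R(\hat f)\le C\,d^C n^{-r}$$

*whenever A2 holds with $B=2^n$ and $\varepsilon=0$.*

## 3 Loss Functions and the Gap Exponent

The model that Kanamori et al. (2007) associate with a loss $L$ has the link

$$\psi(t)=\frac{L'(t)-L'(-t)}{L'(t)+L'(-t)}. \tag{3.1}$$

Minimizing the empirical risk of such a loss is the natural first attempt. Long and Servedio (2010) showed that convex boosting can fail under mislabels that the loss does not model. The next proposition shows a failure when the model is exact. The proof is in appendix A.

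**Proposition 1.** *Let $\psi(t)=(2/\pi)\arctan t$. Let $L$ be convex, strictly increasing, and continuously differentiable, and let it satisfy equation 3.1. Then the minimizer of $\sum_iL(-y_iH_\alpha(x_i))$ over $\|\alpha\|_1\le2^n$ attains no positive exponent.*

The optimal exponent for this link will turn out to be $1$. To describe the optimum in general, put

$$V(T)=1-\psi(T)^2,\qquad J(T,s)=\psi(T+s)-\psi(T-s).$$

**Definition 4 (Doubling Index and Gap Exponent).** *For $A\ge1$, the doubling index of $\psi$ is*

$$\Gamma_B(n,A)=1+\sup_{|T|\le B,\ 0<s\le2B}\ \frac{\min\{V(T),J(T,As)\}}{J(T,s)+\sqrt{V(T)/n}}. \tag{3.2}$$

*The gap exponent of $\psi$ is*

$$\theta(\psi)=\lim_{a\downarrow0}\ \limsup_{n\to\infty}\frac{\log\Gamma_{2^n}(n,n^a)}{\log n}. \tag{3.3}$$

The index is nondecreasing in $B$, $n$, and $A$, and it lies between $1$ and $1+\sqrt n$. Hence the limit exists, and $0\le\theta(\psi)\le1/2$.

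**Theorem 1.** *Let $\psi$ satisfy A1.*

1. *Every exponent $r<1-\theta(\psi)$ is attained by an algorithm that uses $n$ independent samples, and also by a statistical query algorithm. Both return an estimate of the form $\psi\circ H_{\hat\alpha}$.*
2. *No statistical query algorithm attains an exponent $r>1-\theta(\psi)$, whatever the form of its estimate.*

In particular, efficient statistical query algorithms can approach the parametric exponent $1$ if and only if $\theta(\psi)=0$. We deduce theorem 1 in section 5 from two finite-sample bounds.

## 4 Localized Loss Functions

The estimator maintains an ellipsoid that contains $\alpha^*$. At each step, it builds convex losses adapted to the center of the ellipsoid. Their subgradients either shrink the ellipsoid or certify that the center is accurate.

**4.1 The Flat Radius.** The first lemma supplies the ingredients of these losses. It is proved in appendix B.

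**Lemma 1.** *Let $\psi$ satisfy A1, and let $\lambda>0$. There are a piecewise linear function $s:[-B,B]\to(0,2B]$ and a piecewise constant function $c:[-B,B]\to[-1,1]$, each with $O(1+1/\lambda)$ pieces, with the following properties. For all $T,t\in[-B,B]$, writing $s=s(T)$ and $c=c(T)$,*

$$J(T,s)\le5\lambda,\qquad|c-\psi(T)|\le2\lambda, \tag{4.1}$$

$$(\psi(t)-c)(t-T)\ \ge\ \max\{\lambda,|\psi(t)-c|\}\,|t-T|-10\lambda s. \tag{4.2}$$

Thus $s$ is a radius on which the link is flat to precision $\lambda$. The value $c$ is a slightly displaced prediction. The displacement makes the left side of equation 4.2 grow with $|t-T|$ even in a direction where the link is constant.

Write the ellipsoid as $\mathcal E=\{\hat\alpha+Mz:\|z\|\le1\}$, and put

$$T(x)=\langle\hat\alpha,x\rangle,\qquad\sigma(x)=\|M^\top x\|,\qquad v(x)=\frac1{\max\{\sigma(x),A\,s(T(x))\}}. \tag{4.3}$$

For a set $U$ of inputs, with indicator $I_U$, the localized loss is

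$$I_U(x)\,v(x)\Big\{(c-y)\,\Delta+\frac\lambda2|\Delta|\Big\},\qquad\Delta=H_\alpha(x)-T(x),\quad c=c(T(x)). \tag{4.4}$$

It is convex in $\alpha$. Since $v|\Delta|\le1$ on $\mathcal E$, each observation has bounded influence on it, however large $B$ is.

**4.2 Estimation of Subgradients.** For a random vector $X=X(x,y)$ with $\|X\|\le2$, we call $g$ a *$u$-accurate mean* if

$$|\langle g-EX,z\rangle|\le\sqrt{u\,E|\langle X,z\rangle|}+u\qquad\text{for all }\|z\|\le1. \tag{4.5}$$

The algorithm in Figure 1 uses the data only through such means. To *cut with $w$* is to replace $\mathcal E$ by the smallest ellipsoid containing

$$\{\hat\alpha+Mz:\ \|z\|\le1,\ \langle w,z\rangle\le\|w\|/(2d)\}.$$

This ellipsoid has an explicit formula, and its volume is at most $e^{-1/(20d)}$ times that of $\mathcal E$ (Grötschel, Lovász, & Schrijver, 1988, section 3.3).

---

**Estimation by Localized Loss Functions**

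Inputs: $\psi$, $B$, $\varepsilon$, and an accuracy $u\ge1/n$. Put $A=250d^2$ and $\eta=u+\varepsilon$. If $A^2\eta>1$, output $0$. Otherwise start from $\hat\alpha=0$ and $M=BI$.

1. While $\|\hat\alpha\|_1>B$, cut with $w=M^\top\mathrm{sign}(\hat\alpha)$.

2. Let $\bar V$ run through $1,\frac12,\frac14,\ldots$, ending with the first value that is at most $u$. For each $\bar V$, set $U=\{x:\bar V/2<V(T(x))\le\bar V\}$, omitting the lower restriction for the last value. Then, for $\pi=1,\frac12,\frac14,\ldots$, as long as $\pi\ge A^2\eta$, do the following.

   a. Put $\lambda=A\sqrt{u\bar V/\pi}+A^2\eta/\pi$ and $\beta=\lambda\pi/A$. Take $s$ and $c$ from lemma 1, evaluated at $T(x)$, and take $v$ from equation 4.3.

   b. Obtain $u$-accurate means $g_0,g_1,\ldots,g_d$ of
   $$X_0=I_U\,v\,(y-c)M^\top x,\qquad X_k=I_U\,v\,\mathrm{sign}\big((M^\top x)_k\big)M^\top x.$$

   c. If one of the $2d$ vectors $w=-g_0\pm\frac\lambda2g_k$, $1\le k\le d$, has $\|w\|\ge60d\beta$, cut with it and return to step 1.

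   d. Otherwise replace $U$ by $U'=\{x\in U:\sigma(x)>As\}$.

Output: $\hat\alpha$, once step 2 ends without a cut. If the number of cuts ever exceeds $20d^2\log(\Lambda B\sqrt d/u)$, output $0$.

Figure 1: The estimator. The vectors $w$ in step 2c estimate subgradients of the expectation of the loss in equation 4.4, in the coordinates $z$.

---

One sample serves for all iterations, however many there are. This is why the size of the coefficients has no direct statistical cost. The next lemma is proved in appendix C.

**Lemma 2.** *There is an absolute constant $C_0$ such that the following holds when $u=C_0d^2(\log n)^2/n\le1$.*

1. *With probability at least $1-1/n$, the averages over $n$ independent samples are $u$-accurate for all vectors $X_k$ that can occur in Figure 1, simultaneously.*
2. *For any $X$ with $\|X\|\le2$, a $u$-accurate mean can be computed in polynomial time from $O(d^2\log n)$ statistical queries.*

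**4.3 The Risk Bound.** The following theorem is proved in appendix D.

**Theorem 2.** *Assume A1 and A2. Run the algorithm in Figure 1 with $u=C_0d^2(\log n)^2/n$, using either $n$ independent samples or statistical queries. It takes time polynomial in $n$ and $\log(\Lambda B)$. Its output satisfies $\|\hat\alpha\|_1\le B$ and*

$$E\,R(\psi\circ H_{\hat\alpha})\ \le\ C\,d^7(\log n)^4\left\{\frac{\Gamma_B(n,250d^2)}n+\varepsilon\right\}, \tag{4.6}$$

*where $C$ is an absolute constant.*

The mislabels described by the link enter equation 4.6 through $\Gamma$. The outliers enter through a separate term that depends on neither the link nor $B$.

## 5 A Matching Lower Bound

Suppose that $T$ and $s$ make the ratio in equation 3.2 large. We construct predictors that stay within $s$ of $T$ on most inputs and move farther than $As$ on a small hidden set. The typical inputs then reveal almost nothing about the predictor, while the hidden set contributes substantially to the risk. Appendix E carries this out.

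**Theorem 3.** *For every $\delta\in(0,1)$ and $b\ge1$, there are $a>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\psi$ satisfy A1, and suppose that $\Gamma=\Gamma_B(n,n^a)\ge n^\delta$.*

*Then there are $d\le n^\delta$ hypotheses with values $\pm1$, an input distribution, and finitely many coefficient vectors of $\ell_1$ norm at most $Be^{(\log n)^2}$ such that the following holds. Every algorithm making at most $n^b$ statistical queries has*

$$E\,R(\hat f)\ \ge\ n^{-\delta}\,\frac\Gamma n$$

*for one of these vectors, with $\varepsilon=0$ and some permissible answers to its queries.*

The algorithm here may know the input distribution and use unlimited computation.

**Proof of Theorem 1.** Write $\theta=\theta(\psi)$, and let $r<1-\theta$. By equation 3.3, there are $a,\delta>0$ such that $\Gamma_{2^n}(n,n^a)\le n^{1-r-\delta}$ for all large $n$. If $250d^2\le n^a$, theorem 2 gives risk $O(d^7n^{-r})$. Otherwise, the risk is at most $1\le(250d^2)^{1/a}n^{-r}$. This proves part 1.

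For part 2, suppose that a statistical query algorithm attains $r$ with constant $C\ge1$. Take $t_1$ with $\psi(t_1)\ne\psi(0)$. Let one hypothesis equal $1$ with probability $1/(2n)$ and $0$ otherwise, and let a second vanish. The coefficients $0$ and $t_1$ give expectations that differ by at most $1/n$ for every query. The risk is therefore at least a constant times $1/n$ for one of them, and $r\le1$. This settles the case $\theta=0$.

If $\theta>0$, take $0<\delta<\theta/2$, and let $a$ be given by theorem 3 with $b=C$. For infinitely many $n'$, we have $\Gamma_{2^{n'}}(n',n'^a)\ge(2n')^{\theta-\delta}$. Put $n=2n'$ and $B=2^{n'}$. By monotonicity, $\Gamma_B(n,n^a)\ge n^{\theta-\delta}\ge n^\delta$. Also, $Be^{(\log n)^2}\le2^n$ for large $n$. Theorem 3 now gives

$$Cn^{C\delta-r}\ge n^{\theta-1-2\delta}$$

for infinitely many $n$. Hence $r\le1-\theta+(C+2)\delta$, and we let $\delta\downarrow0$. ∎

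## 6 Contamination Models

Write $\psi=\tanh\rho$, and put $Q(T,s)=\min\{1,\rho(T+s)-\rho(T-s)\}$. The derivative of $\tanh$ changes by a factor of at most $e^2$ over a unit interval, so $\min\{V(T),J(T,s)\}\asymp V(T)Q(T,s)$. The ratio in equation 3.2 is therefore at most a constant times

$$\frac{Q(T,As)}{Q(T,s)+(nV(T))^{-1/2}}. \tag{6.1}$$

In this section, constants may depend on the link. A logistic model whose labels are flipped with probability $\kappa(|t|)<1/2$ has the link

$$\psi(t)=(1-2\kappa(|t|))\tanh t. \tag{6.2}$$

Below, $0<\kappa_0<1/2$.

**Example 1.** Suppose that $\rho'(t)\asymp(1+|t|)^q$ for some $q\ge-1$. If $s\le(1+|T|)/(2A)$, then $\rho'$ varies by a bounded factor on $[T-As,T+As]$, so $Q(T,As)\le CA\,Q(T,s)$. For larger $s$, we have $Q(T,s)\ge1/(CA)$. Hence $\Gamma_B(n,A)\le CA$ for all $B$ and $n$, and $\theta=0$.

This covers the logistic and eta-boost links ($q=0$) and the probit link ($q=1$). With $q=-1$, it covers the Student links of Liu (2004), including the Cauchy link of proposition 1, and equation 6.2 with $\kappa(t)=\kappa_0(1+t)^{-p}$, $p>0$. For all of these, theorem 2 gives risk $O(d^9(\log n)^4(1/n+\varepsilon))$, with no dependence on $B$.

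**Example 2.** Let $\kappa(t)=\kappa_0(\log(e+t))^{-p}$ in equation 6.2, with $p>0$. Put $\tau=\log(e+|T|)$. Direct differentiation gives

$$V(T)\asymp\tau^{-p},\qquad\rho'(T)=\frac{\psi'(T)}{V(T)}\asymp\frac1{(1+|T|)\,\tau}.$$

If $s\le(1+|T|)/(2A)$, the ratio 6.1 is $O(A)$, as before. Otherwise $Q(T,s)\ge1/(CA\tau)$, and the ratio is at most

$$C\min\{A\tau,\ \sqrt n\,\tau^{-p/2}\}\le CA\,n^{1/(p+2)}. \tag{6.3}$$

Conversely, for large $n$ choose $0<T\le2^n$ with $\tau=n^{1/(p+2)}$, and put $s=T/2$. Both $J(T,s)$ and $\sqrt{V(T)/n}$ are $O(V(T)/\tau)$, while $J(T,2s)\ge\psi(1)$. Thus $\Gamma_{2^n}(n,A)\ge\tau/C$ for $A\ge2$. It follows that $\theta=1/(p+2)$, and the optimal exponent is $(p+1)/(p+2)$.

This gap requires large coefficients. The first term in equation 6.3 also gives $\Gamma_B(n,A)\le CA\log(e+B)$, so there is no gap for these links when $B$ is polynomial in $n$.

**Example 3.** In the model of Copas (1988), $\kappa=\kappa_0$ is constant. Take $T=2\log n$ and $s=T/2$. Then $J(T,s)=O(n^{-2})$, while $V(T)$ and $J(T,2s)$ are bounded below. Hence $\theta=1/2$, in agreement with the known result for the step link. The same value results for any link satisfying A1 that is constant on some interval at a level in $(-1,1)$.

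## 7 Conclusion

For every known monotone Lipschitz link, the doubling index determines the best exponent of efficient statistical query algorithms. One estimator, built from localized convex losses, approaches that exponent for all links and tolerates outliers. For contamination models, the exponent depends on how fast the mislabels disappear away from the decision boundary. Polynomial decay costs nothing, logarithmic decay costs a definite part of the exponent, and a constant mislabel probability costs half of it.

We have not optimized the power of $d$ in theorem 2, and we do not claim that its outlier term is optimal. The lower bound is confined to statistical query algorithms. Extending it to all polynomial-time algorithms under a standard hardness assumption remains open.

## Appendix A: Proof of Proposition 1

Put $T=n^2$. Let one hypothesis take the values $1/T$ and $1$ with equal probability, let its true coefficient be $T$, and let all other hypotheses vanish. Write the fitted coefficient as $wT$, and differentiate the average empirical loss with respect to $w\in[1,2]$.

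Since $1-\psi(T)\asymp1/T$, with probability tending to one there are at least $n/3$ inputs with value $1$, and all of them have label $1$. By equation 3.1,

$$L'(-wT)=L'(wT)\,\frac{1-\psi(wT)}{1+\psi(wT)}\ge\frac{L'(0)}2\,(1-\psi(2T)),$$

and $L'(0)>0$. These inputs therefore contribute at most $-c_1$ to the derivative, where $c_1>0$ does not depend on $n$.

For fixed $w$, the contribution of the other inputs converges in probability to a continuous function $F(w)$, and $F(1)=0$ by equation 3.1. Fix $w_1\in(1,2]$ with $F(w_1)<c_1$. With probability tending to one, the derivative at $w_1$ is negative, so every minimizer has $w>w_1$. Its risk is then at least $D(\psi(1),\psi(w_1))/2>0$. ∎

## Appendix B: Proof of Lemma 1

For each integer $i$ such that $i\lambda$ is a value of $\psi$, fix a point $z_i$ with $\psi(z_i)=i\lambda$. Given $T$, let $k=\lfloor\psi(T)/\lambda\rfloor$. Put $t_-=z_{k-2}$ and $t_+=z_{k+3}$, using $-\infty$ and $+\infty$, respectively, when the point does not exist. Then $t_-<T<t_+$. By monotonicity and continuity, $\psi$ takes values in $[(k-2)\lambda,(k+3)\lambda]$ between $t_-$ and $t_+$. Define

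$$s=\min\{T-t_-,\ t_+-T,\ 2B\},\qquad c=\begin{cases}(k-1)\lambda&\text{if }s=T-t_-,\\(k+2)\lambda&\text{if }s=t_+-T<T-t_-,\\\max\{k\lambda,-1\}&\text{otherwise.}\end{cases}$$

There are $O(1+1/\lambda)$ values of $k$, each taken on an interval, which gives the number of pieces. In every case, $c\in[-1,1]$ and equation 4.1 holds.

If $|t-T|\le s$, then $|\psi(t)-c|\le5\lambda$. The left side of equation 4.2 is at least $-5\lambda s$, and the right side is at most $-5\lambda s$. This covers all $t$ in the third case.

In the first case, it remains to consider $t\ge T$, where $\psi(t)-c\ge\lambda$, and $t\le t_-$, where $\psi(t)-c\le-\lambda$. In the second case, it remains to consider $t\le T$, where $\psi(t)-c\le-\lambda$, and $t\ge t_+$, where $\psi(t)-c\ge\lambda$. In all four situations, the left side of equation 4.2 equals $\max\{\lambda,|\psi(t)-c|\}|t-T|$. ∎

## Appendix C: Proof of Lemma 2

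**Part 1.** We use two standard results.

- A class of sets with $\ell$ real parameters, defined by a Boolean formula in $S$ polynomial inequalities of bounded degree, has VC dimension $O(\ell\log(2S))$ (Goldberg & Jerrum, 1995).
- For a class of VC dimension $W\ge1$, with probability at least $1-\delta$ every set $F$ in it satisfies $|P_n(F)-P(F)|\le C(\sqrt{\gamma P(F)}+\gamma)$. Here $P_n$ is the empirical distribution and $\gamma=(W\log n+\log(1/\delta))/n$ (Boucheron, Bousquet, & Lugosi, 2005, section 5.1).

Fix $\bar V$, $\pi$, and $k$. There are $O(d(\log n)^2)$ choices. Consider the sets $\{(x,y):\langle X_k,z\rangle>r\}$ with the $O(d^2)$ parameters $(\hat\alpha,M,z,r)$.

The condition on $V(T(x))$ says that $T(x)$ lies in one of at most two fixed intervals. The set $U$ is then determined by $O(\log n)$ comparisons of $\sigma(x)$ with piecewise linear functions of $T(x)$. These functions and $c$ have $O(n)$ pieces, because $\lambda\ge1/n$, and they do not depend on the data. After squaring to remove the root in $\sigma$, the sets are defined by polynomially many inequalities of bounded degree. Their VC dimension is therefore $O(d^2\log n)$.

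A union bound gives the deviation inequality for all these sets with probability at least $1-1/n$ and with $\gamma=O(d^2(\log n)^2/n)$. Integrate it over $r\in(0,2)$, for $z$ and for $-z$, and apply the Cauchy-Schwarz inequality. This gives equation 4.5 when $C_0$ is large enough.

**Part 2.** Put $u_0=1600d^2/n$. We may assume $u_0\le u\le1$. By rescaling, one query estimates the mean of a function $\phi$ with $|\phi|\le K$ to within $\max\{K/n,\sqrt{E\phi^2/n}\}$.

Let $\Sigma=E[XX^\top]+u_0I$. We maintain an invertible matrix $Z$, with columns $z_k$, such that $G=Z^\top\Sigma Z\preceq I$. We start from $Z=I/3$. The invariant implies

$$|\langle X,z_k\rangle|\le2/\sqrt{u_0},\qquad E\langle X,z_k\rangle^2\le1.$$

Querying the products $\langle X,z_k\rangle\langle X,z_l\rangle$ therefore estimates each entry of $G$ to within $1/(20d)$. This yields a symmetric matrix $\hat G$ with

$$G\preceq\hat G+I/20\preceq G+I/10.$$

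Take the Cholesky factorization $\hat G+I/20=F^\top F$, and replace $Z$ by $ZF^{-1}$. The invariant is preserved. If the smallest eigenvalue of $G$ was $\xi$, it becomes at least $\xi/(\xi+1/10)$. It starts above $1/n$, so after $O(\log n)$ steps it is at least $1/2$.

Now query each $\langle X,z_k\rangle$, with error at most $n^{-1/2}$, and define $g$ by letting $Z^\top g$ be the vector of answers. For $\|z\|\le1$,

$$|\langle g-EX,z\rangle|\le\sqrt{d/n}\,\|Z^{-1}z\|\le\sqrt{2d\,z^\top\Sigma z/n}.$$

Since $z^\top\Sigma z\le2E|\langle X,z\rangle|+u_0$ and $4d/n\le u_0$, equation 4.5 follows. ∎

## Appendix D: Proof of Theorem 2

The risk is at most $1$, so we may assume $A^2\eta\le1$. By lemma 2, at a cost of $1/n$ in expected risk, we may also assume that all means are $u$-accurate. Let

$$\mathcal K=\{\alpha:\ \|\alpha\|_1\le B,\ E|f(x)-\psi(H_\alpha(x))|\le2\eta\}.$$

This set contains $\alpha^*$. We prove three propositions.

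**Proposition 2.** *Consider one pass through steps 2a to 2d, and suppose that $\mathcal K\subset\mathcal E$ and $\mu(U)\le\pi$. A cut made in this pass retains $\mathcal K$. If no cut is made, then*

$$\mu(U')\le\pi/2,\qquad E\big[I_{U\setminus U'}\,|\psi(H_{\alpha^*})-\psi(T)|\big]\le305\,d\lambda\pi. \tag{D.1}$$

**Proof.** Take $\alpha=\hat\alpha+Mz\in\mathcal K$, where $\|z\|\le1$. Write $t=H_\alpha(x)$ and $\Delta=t-T=\langle M^\top x,z\rangle$. Then $v|\Delta|\le1$ and $vs\le1/A$. Note that $\beta=\sqrt{u\bar V\pi}+A\eta$. Define

$$S=E\big[I_U\,v\,\max\{\lambda,|\psi(t)-c|\}\,|\Delta|\big].$$

By equation 4.2 and the definition of $\mathcal K$,

$$\langle EX_0,z\rangle=E[I_U\,v\,(f-c)\Delta]\ge S-10\beta-2\eta. \tag{D.2}$$

Since $|c|\le1$, equation 4.1 gives

$$E\big[\,|y-c|\ \big|\ x\big]=1-c^2+c(c-f(x))\le\bar V+4\lambda+|f(x)-c|.$$

Hence $E|\langle X_0,z\rangle|\le(\bar V+4\lambda)\pi+S+2\eta$. We have $\sqrt{u\bar V\pi}\le\beta$, $\sqrt{u\lambda\pi}=\sqrt{uA\beta}\le\beta$, and $\sqrt{uS}\le S/4+u$. By equation 4.5, the error of $g_0$ in the direction $z$ is therefore at most $3\beta+S/4+4\eta$. Combining this with equation D.2 and $6\eta\le\beta$ gives

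$$\langle g_0,z\rangle\ge\tfrac34S-14\beta.$$

For $k\ge1$, we have $\|X_k\|\le I_U$ and $\pi\ge A^2u$. Thus

$$\|g_k-EX_k\|\le\sqrt{u\pi}+u\le2\pi/A. \tag{D.3}$$

Also, $|\langle EX_k,z\rangle|\le S/\lambda$, so $\frac\lambda2|\langle g_k,z\rangle|\le S/2+\beta$. Every vector $w$ in step 2c therefore satisfies

$$\langle w,z\rangle\le15\beta-S/4. \tag{D.4}$$

If $\|w\|\ge60d\beta$, this gives $\langle w,z\rangle\le\|w\|/(4d)$, and the cut retains $\alpha$.

Now suppose that no cut is made. Subtracting the two vectors $w$ with index $k$ gives $\lambda\|g_k\|\le120d\beta$. By equation D.3, $\|EX_k\|\le122d\pi/A$. The $k$th coordinate of $EX_k$ is $E[I_Uv|(M^\top x)_k|]$, and $v\sigma=1$ on $U'$. Hence

$$\mu(U')\le E[I_Uv\sigma]\le\sum_{k=1}^d(EX_k)_k\le122d^2\pi/A\le\pi/2.$$

Finally, take $\alpha=\alpha^*$. Equation D.4 and $\|w\|<60d\beta$ give $S\le300d\beta$. On $U\setminus U'$, we have $v=1/(As)$. Treating $|\Delta|\le s$ and $|\Delta|>s$ separately, equation 4.1 gives

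$$|\psi(t)-\psi(T)|\le5\lambda+A\,v\,|\psi(t)-c|\,|\Delta|$$

on this set. The integral is at most $5\lambda\pi+AS\le305d\lambda\pi$. ∎

**Proposition 3.** *The inclusion $\mathcal K\subset\mathcal E$ always holds, and the limit on the number of cuts is not exceeded.*

**Proof.** The initial ellipsoid contains $\mathcal K$. A cut in step 1 retains $\mathcal K$, because $\langle\mathrm{sign}(\hat\alpha),\alpha-\hat\alpha\rangle<0$ for $\alpha\in\mathcal K$. In step 2, the hypothesis $\mu(U)\le\pi$ is trivial for $\pi=1$ and follows from equation D.1 for each later value. Proposition 2 therefore applies to every pass.

By the Lipschitz condition, $\mathcal K$ contains all points $(1-u/(\Lambda B))\alpha^*+\xi$ with $\|\xi\|_1\le u/\Lambda$. It thus contains a Euclidean ball of radius $u/(\Lambda\sqrt d)$. The initial ellipsoid is a ball of radius $B$. Comparing volumes bounds the number of cuts by $20d^2\log(\Lambda B\sqrt d/u)$. ∎

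The limit on the number of cuts also gives the claimed running time.

**Proposition 4.** *In the final execution of step 2, each set $U\setminus U'$ contributes at most $CdA^2(\Gamma u+\varepsilon)$ to the risk, where $\Gamma=\Gamma_B(n,A)$.*

**Proof.** Put $\xi(x)=|\psi(H_{\alpha^*}(x))-\psi(T(x))|$. By equation 2.1, the loss at $x$ is at most $C\xi\min\{1,\xi/V(T)\}$.

Suppose first that $A^2\eta/\pi\ge A\sqrt{u\bar V/\pi}$. Then $\lambda\pi\le2A^2\eta$, and equation D.1 bounds the contribution by $CdA^2\eta$. This suffices because $\Gamma\ge1$.

Otherwise, $\bar V>A^2\eta^2/(u\pi)>u$. Thus $\bar V$ is not the last value, and $V(T)>\bar V/2$ on $U$. Moreover,

$$\sqrt{V(T)/n}\le\lambda\le2A\sqrt{u\bar V/\pi}.$$

On $U\setminus U'$, we have $|H_{\alpha^*}-T|\le\sigma\le As$, so $\xi\le J(T,As)$. Equations 3.2 and 4.1 now give

$$\min\Big\{1,\frac\xi{V(T)}\Big\}\le\frac{\min\{V(T),J(T,As)\}}{V(T)}\le\frac{6\Gamma\lambda}{V(T)}\le\frac{12\Gamma\lambda}{\bar V}.$$

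By equation D.1, the contribution is at most $Cd\,\Gamma\lambda^2\pi/\bar V\le4CdA^2\Gamma u$. ∎

There are $O((\log n)^2)$ sets $U\setminus U'$. For each of the $O(\log n)$ values of $\bar V$, the inputs left after the last pass have probability less than $A^2\eta$. Together, these sets cover the input space. The total risk is thus at most $CdA^2(\log n)^2(\Gamma u+\varepsilon)$. Substituting the values of $A$ and $u$ gives equation 4.6. ∎

## Appendix E: Proof of Theorem 3

Put $\gamma=\delta/25$ and $m=\lceil20b\gamma^{-2}\log n\rceil$. Let $A=n^a$, and let $k$ be the least odd integer with $(1+\gamma)^k\ge A$. Then $k\le2a\gamma^{-1}\log n+2$. Fix $a>0$, depending only on $\delta$ and $b$, so small that $k\le m$ and $2(em/k)^k\le n^\delta$ for large $n$. All estimates below hold for $n\ge n_0(\delta,b)$, and $c$ denotes positive absolute constants.

**E.1 The Construction.** Choose $(T,s)$ for which the ratio in equation 3.2 is at least $\Gamma/4$. Write

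$$V=V(T),\qquad\lambda=J(T,s)+\sqrt{V/n},\qquad J_0=\max_\pm|\psi(T\pm As)-\psi(T)|.$$

Then

$$\min\{V,J_0\}\ge\Gamma\lambda/8\ge n^\delta\lambda/8. \tag{E.1}$$

In particular, $V\ge\lambda>0$. Since $\lambda^2\ge V/n$, it follows that $\lambda\ge1/n$. Put

$$\vartheta=n^{12\gamma}\lambda^2,\qquad\pi=\frac V{32\,n\vartheta}\le1.$$

The input is a uniform point $\zeta\in\{1,-1\}^m$ with probability $\pi$, and an extra point $*$ otherwise. For each $S\subset\{1,\ldots,m\}$ with $|S|\le k$, take two hypotheses. Both equal $\prod_{i\in S}\zeta_i$ on the cube, and they take the values $1$ and $-1$, respectively, at $*$. There are at most $2(em/k)^k\le n^\delta$ hypotheses.

By Hoeffding's inequality and a union bound over random choices, there is a set $\mathcal V$ of $\lceil n^{b+3}\rceil$ vectors in $\{1,-1\}^m$ with $|\langle v,v'\rangle|\le\gamma m$ for all distinct $v,v'\in\mathcal V$. Put $Z_v=\langle v,\zeta\rangle$. For a number $z\in[\sqrt m,m]$ to be chosen, define

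$$H_v(\zeta)=T+s\,(Z_v/z)^k,\qquad H_v(*)=0.$$

Expand the power and split each coefficient equally between its two hypotheses. This represents $H_v$ with $\ell_1$ norm at most $B+2Bm^{k/2}\le Be^{(\log n)^2}$.

Let $g_v=\psi(H_v)-\psi(T)$ on the cube. Below, $E$ and $P$ without subscripts refer to uniform $\zeta$. The quantity $E|g_v|$ does not depend on $v$ and is continuous in $z$. It is at most $\lambda$ at $z=m$.

On one of the two events $\{\pm Z_v\ge(1+\gamma)z\}$, we have $|g_v|\ge J_0$. At $z=\sqrt m$, the central limit theorem and equation E.1 therefore give $E|g_v|\ge cJ_0>2\lambda$. We choose $z$ so that

$$E|g_v|=2\lambda. \tag{E.2}$$

**E.2 Correlation and Separation.** Let $i$ be a possible value of $Z_v$ with $|i|\le3\sqrt{m\log n}$, so that $|i|/m\le\gamma$. The entropy bound for binomial coefficients gives

$$P(Z_v=i)\ge\frac1{m+1}\exp\Big\{-\frac{i^2}{2m}\Big(1+\frac{i^2}{m^2}\Big)\Big\}\ge n^{-\gamma}e^{-i^2/(2m)}. \tag{E.3}$$

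**Proposition 5.** *For distinct $v,v'\in\mathcal V$, we have $E|g_vg_{v'}|\le\vartheta$.*

**Proof.** Let $i$ and $i'$ be in the range of equation E.3. Apply Hoeffding's inequality to $iZ_v+i'Z_{v'}$, using $\|iv+i'v'\|^2\le(1+\gamma)m(i^2+i'^2)$. This gives

$$P(Z_v=i,Z_{v'}=i')\le\exp\Big\{-\frac{i^2+i'^2}{2(1+\gamma)m}\Big\}\le n^{11\gamma}P(Z_v=i)\,P(Z_{v'}=i').$$

The probability that $Z_v$ or $Z_{v'}$ is outside that range is at most $4n^{-9/2}$. By equation E.2 and $|g_v|\le2$,

$$E|g_vg_{v'}|\le4n^{11\gamma}\lambda^2+16n^{-9/2}\le\vartheta.\qquad∎$$

**Proposition 6.** *For distinct $v,v'\in\mathcal V$,*

$$\int D(\psi(H_v),\psi(H_{v'}))\,d\mu\ge8\,\Gamma n^{-1-\delta}.$$

**Proof.** Since $|g_v|\le\lambda$ when $|Z_v|\le z$, equation E.2 gives

$$\lambda\le E\big[|g_v|\,I(|Z_v|>z)\big]\le4e^{-z^2/(2m)}. \tag{E.4}$$

Thus $z^2/(2m)\le2\log n$. The least possible value $i\ge(1+\gamma)z$ of $Z_v$ is at most $(1+2\gamma)z$. It lies in the range of equation E.3, and $(i^2-z^2)/(2m)\le10\gamma\log n$. By the symmetry of $Z_v$,

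$$P(|g_v|\ge J_0)\ge P(Z_v=i)\ge n^{-11\gamma}e^{-z^2/(2m)}\ge\tfrac12n^{-11\gamma}P(|Z_v|>z).$$

Let $Y=E[|g_v|\,I(|g_v|\ge J_0)]$. Equation E.4 yields

$$\lambda\le Y+J_0P(|Z_v|>z)\le(1+2n^{11\gamma})Y,$$

so $Y\ge n^{-12\gamma}\lambda$. On the other hand, proposition 5 and equation E.1 give

$$E\big[|g_v|\,I(|g_{v'}|>J_0/2)\big]\le2\vartheta/J_0\le16n^{-13\gamma}\lambda.$$

The set $F=\{|g_v|\ge J_0,\ |g_{v'}|\le J_0/2\}$ therefore satisfies $E[|g_v|I_F]\ge n^{-12\gamma}\lambda/2$.

On $F$, we have $|g_v|/2\le|g_v-g_{v'}|\le2|g_v|$ and $1-\psi(H_v)^2\le V+2|g_v|$. By equation 2.1, the squared Hellinger distance there is at least $c|g_v|\min\{1,J_0/V\}$. Its integral under $\mu$ is thus at least a constant times

$$\pi\,n^{-12\gamma}\lambda\,\frac{\min\{V,J_0\}}V=\frac{n^{-1-24\gamma}}{32}\,\frac{\min\{V,J_0\}}\lambda\ge\frac{\Gamma n^{-1-24\gamma}}{256}.$$

Since $\delta=25\gamma$, the claim follows. ∎

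**E.3 Answering the Queries.** We use the pairwise correlation argument of Feldman et al. (2017). Let $P_v$ be the data distribution with predictor $H_v$. Let $P_0$ have the same inputs, with label mean $\psi(T)$ on the cube and $\psi(0)$ at $*$.

For any function $\phi$, put $\Phi(\zeta)=(\phi(\zeta,1)-\phi(\zeta,-1))/2$. Then

$$E_v\phi-E_0\phi=\pi E[\Phi g_v],\qquad\mathrm{Var}_0(\phi)\ge\pi V\,E\Phi^2.$$

Suppose that $N\ge1$ vectors $v$ satisfy $|E[\Phi g_v]|>\sqrt{2\vartheta E\Phi^2}$. Sum the corresponding $g_v$ with the signs of $E[\Phi g_v]$. The Cauchy-Schwarz inequality and proposition 5 give

$$2\vartheta N^2\le E\Big(\sum\pm g_v\Big)^2\le4N+\vartheta N^2.$$

Hence $N\le4/\vartheta\le4n^2$. By the choice of $\pi$, all other $v$ satisfy

$$|E_v\phi-E_0\phi|\le\sqrt{\mathrm{Var}_0(\phi)/(16n)}. \tag{E.5}$$

Now let $\phi$ be a query, and put $W=\mathrm{Var}_0(\phi)$ and $\tilde\phi=(\phi-E_0\phi)^2$. For all but $8n^2$ vectors $v$, equation E.5 holds for both $\phi$ and $\tilde\phi$. We show that $E_0\phi$ is a permissible answer under $P_v$ for such $v$.

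If $W\le16/n$, its error is at most $1/n$. If $W>16/n$, then $\mathrm{Var}_0(\tilde\phi)\le4W$ gives

$$\mathrm{Var}_v(\phi)=E_v\tilde\phi-(E_v\phi-E_0\phi)^2\ge W-\sqrt{\frac W{4n}}-\frac W{16n}\ge\frac W2.$$

The error is then at most $\sqrt{\mathrm{Var}_v(\phi)/n}$.

Let the oracle answer $E_0\phi$ whenever this is permissible, and the exact expectation otherwise. Fix the randomness of the algorithm, and consider the run in which every answer is $E_0\phi$. This is the actual run for all but $8n^{b+2}$ vectors $v$, so all of those other vectors lead to the same estimate. By proposition 6 and the triangle inequality, that estimate has risk less than $2\Gamma n^{-1-\delta}$ for at most one $v$.

The risk is therefore at least $2\Gamma n^{-1-\delta}$ for at least half of $\mathcal V$. Averaging over $v$ and over the randomness of the algorithm shows that some $v$ has expected risk at least $\Gamma n^{-1-\delta}$. ∎
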